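# FedLift-LoRA: Exponential Local Computation Cuts the Communication Overhead from κ to √κ in Strongly Convex Federated LoRA with a Low-Rank Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Low-Rank Adaptation (LoRA) replaces dense $d\times d$ messages with rank-$r$ adapters, but smaller messages may require more rounds. We study arbitrarily heterogeneous client losses that are smooth and strongly convex in the product space, with condition number $\kappa$, and whose average has a minimizer of rank at most $r$. We propose FedLift-LoRA. Given exact gradients and shared randomness, it reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds, the rate of dense accelerated methods, with $\widetilde O(rd)$ bits per message in both directions. Clients evaluate gradients only at rank-$r$ adapters, but at $\exp(\widetilde O(rd))$ of them.

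We prove that exponential local computation is necessary for this saving. For two clients, large $\kappa$, and $d\ge\kappa r$, every protocol with at most $\exp(rd/64)$ local evaluations needs $\Omega(\kappa rd)$ bits in each direction, which is tight up to logarithms. Without a low-rank minimizer, matching the best rank-$r$ adapter in this regime needs $\Omega(\kappa rd)$ bits even with unlimited computation. The upper bound extends to any model class, with $rd$ replaced by its metric dimension.

## 1 Introduction

Federated learning adapts a model to data that remain with their owners, and communication is often its dominant cost. LoRA (Hu et al., 2022) writes the update of a frozen weight $W_0\in\mathbb R^{d\times d}$ as a rank-$r$ product $X=BA$. A message then contains $O(rd)$ numbers instead of $d^2$. The premise is that the optimal update has low rank.

This premise does not by itself make training cheap. Under data heterogeneity, the client gradients at the optimum are dense, and so are the correction terms of accelerated federated methods. Dense methods need about $\sqrt\kappa$ rounds on smooth, strongly convex losses. Known linearly convergent low-rank methods use about $\kappa$ rank-$r$ updates. It is therefore unclear whether one can have both small messages and few rounds.

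FedPA-LoRA (Jeon et al., 2026) suggests two resources that could help. Its clients keep their local state and optimize against a product-space reference, so more local computation might replace communication. It also separates the uplink and downlink budgets, so one direction might compensate for the other. We ask what each resource can achieve.

**Contributions.** We propose FedLift-LoRA, in which each client decodes a dense reference from short sketches, using its own loss as side information. The results assume exact gradients and shared randomness. The notation $\widetilde O$ hides logarithmic factors.

- For smooth, strongly convex client losses whose average has a rank-$r$ minimizer, we attain the accelerated round complexity with $\widetilde O(rd)$ bits per message, using exponential local computation (Theorem 1). No similarity between clients is assumed, and gradients are evaluated only at rank $r$.
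- For two such clients, large $\kappa$, and $d\ge\kappa r$, at most $\exp(rd/64)$ local evaluations force $\Omega(\kappa rd)$ bits in each direction, however large the other budget is (Theorem 2). One gradient per round attains this bound up to logarithms (Proposition 1).
- In the same regime, if the minimizer need not have low rank, matching the loss of the best rank-$r$ adapter needs $\Omega(\kappa rd)$ bits regardless of computation (Theorem 3).

| Low-rank minimizer | Local evaluations | Total bits per client |
|---|---|---|
| Yes | $\exp(\widetilde O(rd))$ | $\widetilde O(\sqrt\kappa\,rd)$ |
| Yes | at most $\exp(rd/64)$ | $\widetilde\Theta(\kappa\,rd)$ |
| Not assumed | unlimited | $\Omega(\kappa\,rd)$ |

## 2 Related Work

### 2.1 Federated LoRA and Low-Rank Optimization

HetLoRA (Cho et al., 2024) and FlexLoRA (Bai et al., 2024) distribute truncations of a global adapter. FSLoRA (Fang et al., 2025) and SeFoRA (Xia et al., 2026) use sketches. FedPA-LoRA proves sublinear stationarity rates for its regularized local objectives. These works do not give accelerated convergence to the global optimum.

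In convex low-rank optimization, block Frank–Wolfe uses $O(\kappa\log(1/\varepsilon))$ rank-$r$ updates (Allen-Zhu et al., 2017). Greedy selection uses $O(\kappa r\log(1/\varepsilon))$ rank-one updates (Axiotis and Sviridenko, 2021). Transmitting either sequence takes $\widetilde O(\kappa rd)$ numbers, the best bound linear in $rd$ that we know for our setting. Garber (2025) accelerates such methods under complementarity conditions after a burn-in phase. Garber (2026) proves lower bounds for sparse projection oracles, rather than for general communication protocols.

### 2.2 Communication-Efficient Distributed Optimization

Dense accelerated methods take $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. Without similarity between clients, this is optimal within a broad class of algorithms that may perform unlimited local work (Arjevani and Shamir, 2015). FedSplit (Pathak and Wainwright, 2020) and ProxSkip (Mishchenko et al., 2022) match this rate through local training. With generic compression, the round count grows with the compression ratio (Li et al., 2020; He et al., 2023). The bit lower bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) have no polynomial dependence on $\kappa$.

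**Our work.** We build on several known tools. The outer iteration is Peaceman–Rachford splitting in the coordinates of Minty (1962), as in FedSplit. The decoder is restarted dual averaging (Nesterov, 2009) with a $q$-norm potential (Gentile, 2003). Acharya et al. (2019) previously used mirror descent to obtain communication sublinear in the dimension. Shared Gaussian sketches appear in Yue et al. (2023), and modular quantization with side information in Mayekar et al. (2021). Our lower bounds use hidden directions in the tradition of Nemirovski and Yudin (1983), and lopsided set disjointness (Pătraşcu, 2011).

The main new ingredient is a decoder built from each client's own gradient map. It lets the splitting iteration tolerate heavy compression of its dense variables.

## 3 Motivating Example

We write $f_i(X)$ for the loss of client $i$ at $W_0+X$, and $F=\frac1N\sum_if_i$. All unmarked norms are Frobenius or Euclidean norms.

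### 3.1 Reference Mismatch

A FedPA-LoRA client receives a reference $U$ and works on the objective

$$f_i(X)+\frac\lambda2\|X-U\|^2.\tag{1}$$

A common reference biases the result. Take $d=r=1$, $f_1(x)=Lx^2/2-x$, and $f_2(x)=\mu x^2/2+x$, with $\mu<L$. The optimum is $0$. Averaging the exact solutions of (1) has the fixed point

$$\frac{\mu-L}{L(\lambda+\mu)+\mu(\lambda+L)}\ne0.$$

For the optimum $X^\star$ to minimize (1) over all matrices, client $i$ needs the reference $X^\star+\nabla f_i(X^\star)/\lambda$. This matrix is client-specific and generally has full rank.

### 3.2 Compression Mismatch

Splitting methods find these references by exchanging dense residuals. Suppose a residual $E$ is compressed by a map $\Omega:\mathbb R^{d\times d}\to\mathbb R^m$ with independent $\mathcal N(0,1/m)$ entries. The unbiased reconstruction satisfies

$$\mathbb E\|\Omega^\top\Omega E\|^2=\Big(1+\frac{d^2+1}{m}\Big)\|E\|^2.\tag{2}$$

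The usual analysis shrinks the step size by this factor, which cancels the saving.

### 3.3 Key Observation

The ideal reference is dense, but it belongs to

$$\{X+\nabla f_i(X)/\lambda:\ \operatorname{rank}X\le r\}.$$

This set has dimension $O(rd)$, and client $i$ can compute it without communication. We construct a decoder that uses the set to replace $d^2$ in (2) by $\widetilde O(rd)$.

## 4 Proposed Method: FedLift-LoRA

We consider $N$ clients and a server with shared randomness and exact local arithmetic. In each round, they exchange bit strings of prescribed lengths. A client accesses its loss through an oracle that returns the value and gradient at a chosen matrix. The server produces the output. The *uplink cost* is the largest total number of bits sent by one client, and the *downlink cost* is the largest total received by one client.

All parties know a model class $\mathcal A$, constants $0<\mu\le L$, a radius $D$, and an accuracy $0<\varepsilon\le D$. Set $\kappa=L/\mu$. For LoRA, the class is

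$$\mathcal A_r=\{X:\operatorname{rank}X\le r,\ \|X\|\le D\}.$$

The protocol uses a finite net $\mathcal N\subseteq\mathcal A$. Appendix A lists all parameters.

### 4.1 Lifted References

Set $\lambda=\sqrt{\mu L}$. For every $X\in\mathcal N$, client $i$ computes

$$\Lambda_i(X)=X+\frac{\nabla f_i(X)}\lambda,\qquad \mathcal R_i(\Lambda_i(X))=X-\frac{\nabla f_i(X)}\lambda.$$

Lemma 1 shows that $\mathcal R_i$ is well defined and is a contraction. By Kirszbraun's theorem (1934), a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. The client fixes such an extension and sets

$$\mathcal P_i(U)=\tfrac12\big(U+\mathcal R_i(U)\big).$$

This step needs no further oracle calls. For globally smooth and strongly convex losses, another valid choice of $\mathcal P_i(U)$ is the minimizer of (1).

For references $\mathbf U=(U_1,\dots,U_N)$, the residual of client $i$ is

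$$E_i(\mathbf U)=\mathcal P_i(U_i)-\frac1N\sum_j\mathcal R_j(U_j).\tag{3}$$

### 4.2 Sketched Product-Space Aggregation

Each round uses a fresh shared sketch $\Omega$ as in (2), and independent shared dithers $b_i$ that are uniform on $[0,1)^m$. Given a step $\Delta$ and a modulus $p$, client $i$ computes

$$k_i=\big\lfloor\Omega\mathcal R_i(U_i)/\Delta+b_i\big\rfloor$$

and uploads $k_i\bmod p$. The server broadcasts $\sum_jk_j\bmod p$. Client $i$ then knows each coordinate of

$$y_i=\Omega\mathcal P_i(U_i)-\frac\Delta N\sum_j\Big(k_j-b_j+\frac12\mathbf 1\Big)\tag{4}$$

modulo $\Delta p/N$, and takes the representative closest to zero.

The vector $y_i$ equals $\Omega E_i$ plus rounding noise. Only this residual must fit in the modular range. The message length therefore does not depend on the size of the individual gradients.

### 4.3 Local Decoding

The protocol runs in stages. At the start of a stage, client $i$ holds an anchor $V_i$ and forms a list $\mathcal L_i\subseteq\mathcal N$ of at most $e^q$ adapters, where $q=\widetilde O(rd)$ for LoRA. Let $u_X$ be the unit vector in direction $\Lambda_i(X)-V_i$, or zero if this difference vanishes. Define

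$$|Z|_i=\Big(\frac1{|\mathcal L_i|}\sum_{X\in\mathcal L_i}|\langle Z,u_X\rangle|^q\Big)^{1/q},\qquad
\Phi_i(S)=\min_Z\Big\{\frac12|Z|_i^2+\frac12\|S-Z\|^2\Big\}.\tag{5}$$

Starting from $S_i=0$, the client repeats

$$U_i=V_i+\nabla\Phi_i(S_i),\qquad S_i\leftarrow S_i-\eta\,\Omega^\top y_i.\tag{6}$$

The first term of $\Phi_i$ absorbs sketch noise at a cost proportional to $q$. The second preserves Euclidean smoothness, which permits a constant step size when $m=q$.

### 4.4 Convergence Analysis

A set is *$t$-separated* if its distinct points are at distance at least $t$.

**Assumption 1 (Dimension of the model class).** The class $\mathcal A$ contains $0$ and lies in the ball of radius $D$ about $0$. For some known $n\ge1$ and all $t>0$ and $K\ge2$, every $t$-separated subset of $\mathcal A$ of diameter at most $Kt$ has at most $K^n$ points.

The LoRA class $\mathcal A_r$ satisfies this with $n=46rd$ (Appendix D).

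**Assumption 2 (Curvature on the class).** For every client $i$ and all $X,X'\in\mathcal A$,

$$\langle\nabla f_i(X)-\nabla f_i(X'),X-X'\rangle\ge\max\Big\{\mu\|X-X'\|^2,\ \frac1L\|\nabla f_i(X)-\nabla f_i(X')\|^2\Big\}.$$

Every $\mu$-strongly convex, $L$-smooth loss satisfies this inequality. We require it only between points of $\mathcal A$.

**Assumption 3 (Nearly stationary adapter).** Some $X^\star\in\mathcal A$ satisfies $\|\nabla F(X^\star)\|\le\mu\varepsilon/1000$.

This holds for every $\varepsilon$ if $\mathcal A$ contains an unconstrained minimizer of $F$.

**Theorem 1 (Convergence of FedLift-LoRA).** *Let Assumptions 1–3 hold, and set $H=\log_2(4\kappa D/\varepsilon)$. There is an integer $q=O(n\log(2\kappa)+\log H)$ such that, for every integer $m\ge1$, FedLift-LoRA has the following properties.*

1. *It outputs $\widehat X\in\mathcal A$ with $\|\widehat X-X^\star\|\le\varepsilon$ with probability at least $0.9$.*
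2. *It uses $O\big(\sqrt\kappa\,(1+q/m)\,H\big)$ rounds.*
3. *Each client sends and receives $O\big(m\log(N\kappa qmH)\big)$ bits per round.*
4. *Each client makes at most $(2000\kappa D/\varepsilon)^n$ oracle calls, all at points of $\mathcal A$.*

*In particular, $\mathcal A=\mathcal A_r$ and $m=q$ give $O(\sqrt\kappa H)$ rounds with $\widetilde O(rd)$ bits per message.*

The same decoder applies to gradient descent. For this *gradient variant*, take $\Lambda_i(X)=X$, $\mathcal P_i=0$, and $\mathcal R_i=-\nabla f_i/(2L)$.

**Proposition 1 (One gradient per round).** *Let Assumptions 1 and 3 hold, and let each $f_i$ be $\mu$-strongly convex and $L$-smooth on the whole space. The gradient variant satisfies properties 1 and 3 of Theorem 1 and uses $O(\kappa(1+q/m)H)$ rounds. Each client makes at most one oracle call per round, at a matrix of unrestricted rank.*

Appendix B proves both results.

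## 5 Lower Bounds

We now ask whether the saving in Theorem 1 survives *(i)* with limited local computation, or *(ii)* without a nearly stationary adapter. Throughout this section, $N=2$, $d\ge\kappa r$, and both losses are $\mu$-strongly convex and $L$-smooth on $\mathbb R^{d\times d}$. Protocols may use any encoding, any number of rounds, and oracle calls at matrices of any rank.

### 5.1 Effect of Local Computation

**Theorem 2 (Limited local computation).** *Let $\kappa\ge2000$. Consider a protocol in which each client makes at most $e^{rd/64}$ oracle calls. Suppose that whenever the minimizer of $F$ lies in $\mathcal A_r$, the output is within $D/2$ of it with probability at least $0.9$. Then the uplink cost and the downlink cost are each $\Omega(\kappa rd)$.*

At accuracy $D/2$ and with $m=q$, the protocol of Proposition 1 respects this call budget and matches the bound up to logarithms. Theorem 1 solves the same instances with $\widetilde O(\sqrt\kappa\,rd)$ bits. Local computation therefore saves a factor $\widetilde\Omega(\sqrt\kappa)$ in communication without any similarity assumption. Below the call budget, enlarging one link does not reduce the worst-case requirement on the other.

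### 5.2 Effect of the Low-Rank Optimum

**Theorem 3 (No low-rank minimizer).** *Let $\kappa$ exceed a sufficiently large constant, and allow unlimited oracle calls. Suppose that whenever $\min_{\operatorname{rank}X\le r}F(X)$ is attained in $\mathcal A_r$, a protocol outputs a matrix $\widehat X$ of any rank with*

$$F(\widehat X)\le\min_{\operatorname{rank}X\le r}F(X)+\frac{\mu D^2}{4\kappa}$$

*with probability at least $0.9$. Then the sum of its uplink and downlink costs is $\Omega(\kappa rd)$.*

When the unconstrained minimizer lies in $\mathcal A_r$, Theorem 1 with $\varepsilon=D/(2\kappa)$ meets this guarantee with $\widetilde O(\sqrt\kappa\,rd)$ bits. Appendix C proves both lower bounds.

## 6 Conclusion

For smooth, strongly convex losses with a low-rank optimum, adapter-sized messages are compatible with the accelerated round complexity. In the regime of Theorem 2, achieving both requires exponentially many local evaluations.

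These are results about communication complexity with exact gradients, and FedLift-LoRA is not a practical training method. We do not prove that $\sqrt\kappa\,rd$ bits are necessary under unlimited computation, and we do not treat general nonconvex losses.

# Appendices

- **A.** Parameters and pseudocode.
- **B.** Proofs of the upper bounds.
- **C.** Proofs of the lower bounds.
- **D.** Resource counts and the dimension of the LoRA class.

## A FedLift-LoRA: Detailed Algorithm

Let $\chi=\sqrt\kappa$ for FedLift-LoRA and $\chi=\kappa$ for the gradient variant. Set

$$\varepsilon_j=\frac{2^j\varepsilon}{1000\kappa},\qquad J=\lceil\log_2(D/\varepsilon_0)\rceil,\qquad q=\lceil n\ln(132\kappa)+\ln(J+1)\rceil,$$

$$\theta=\frac1{8\chi},\qquad\omega=1+\frac{q+1}m,\qquad\eta=\frac1{2\omega},\qquad\tau=\Big\lceil\frac{384\,\omega}\theta\Big\rceil,$$

$$\rho_s=2^{1-s}\sqrt\kappa\,D,\qquad M=\min\{s\ge0:\rho_s\le\varepsilon/20\},$$

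$$T=M\tau,\qquad\Delta_s=\rho_s\sqrt{\theta/m},\qquad p=N^2Tm.$$

Let $\mathcal N=\mathcal N_0$ be a maximal $\varepsilon_0$-separated subset of $\mathcal A$ containing $0$. For $1\le j\le J$, let $\mathcal N_j$ be a maximal $\varepsilon_j$-separated subset of $\mathcal N$. The list associated with an anchor $V_i$ is

$$\mathcal L_i=\mathcal N_J\cup\bigcup_{j<J}\{X\in\mathcal N_j:\|\Lambda_i(X)-V_i\|\le66\kappa\varepsilon_j\}.\tag{7}$$

**Algorithm 1 (FedLift-LoRA).**

1. Each client sets $V_i=\Lambda_i(0)$.
2. For $s=0,\dots,M-1$:
   - Each client forms $\mathcal L_i$ and $\Phi_i$, and sets $S_i=0$.
   - For $\tau$ rounds, it computes $U_i$ by (6), obtains $y_i$ from (4) with $\Delta=\Delta_s$, and updates $S_i$ by (6).
   - It replaces $V_i$ by the average of its $\tau$ references $U_i$.
3. A uniformly random client $I$ sends the server the index of $\widehat X\in\arg\min_{X\in\mathcal N}\|\Lambda_I(X)-V_I\|$.

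## B Convergence Analysis

### B.1 Preliminaries

We prove Theorem 1 and Proposition 1 together. Tuples of matrices carry the inner product $\langle\mathbf U,\mathbf U'\rangle=\frac1N\sum_i\langle U_i,U_i'\rangle$ and its norm.

Choose $X^\circ\in\mathcal N$ within $\varepsilon_0$ of $X^\star$, and set $U_i^\circ=\Lambda_i(X^\circ)$. Assumption 2 makes the gradients $L$-Lipschitz on $\mathcal A$. Hence

$$\|\nabla F(X^\circ)\|\le\frac{\mu\varepsilon}{1000}+L\varepsilon_0=\frac{\mu\varepsilon}{500}.\tag{8}$$

We first analyze the *ideal run*, in which clients obtain (4) without modular reduction. Its decoders and residual maps are Lipschitz, so all second moments below are finite. In the gradient variant, all clients have the same anchor, list, and vector $y_i$. Their references therefore coincide throughout.

### B.2 Preliminary Lemmas

**Lemma 1 (Residual inequality).** *For $X,X'\in\mathcal N$,*

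$$\|X-X'\|\le\|\Lambda_i(X)-\Lambda_i(X')\|\le2\sqrt\kappa\,\|X-X'\|.\tag{9}$$

*In FedLift-LoRA, $\mathcal R_i$ has Lipschitz constant at most $(1-1/\sqrt\kappa)^{1/2}$. In both variants, every iterate $\mathbf U$ and its residual $\mathbf E$ satisfy*

$$\langle\mathbf E,\mathbf U-\mathbf U^\circ\rangle\ge\frac12\|\mathbf E\|^2+\theta\|\mathbf U-\mathbf U^\circ\|^2-\theta\beta^2,\qquad\beta=\frac\varepsilon{100}.\tag{10}$$

*Proof.* Consider FedLift-LoRA, and write $x=X-X'$ and $g=(\nabla f_i(X)-\nabla f_i(X'))/\lambda$. Assumption 2 gives

$$\max\{\|x\|^2,\|g\|^2\}\le\sqrt\kappa\,\langle x,g\rangle.$$

In particular, $\langle x,g\rangle\ge0$ and $\|g\|\le\sqrt\kappa\|x\|$, which proves (9). Moreover, $\|x+g\|^2\le4\sqrt\kappa\langle x,g\rangle$, so

$$\|x-g\|^2=\|x+g\|^2-4\langle x,g\rangle\le(1-1/\sqrt\kappa)\|x+g\|^2.$$

This proves the bound for $\mathcal R_i$.

By (3),

$$U_i-2E_i(\mathbf U)=\frac2N\sum_j\mathcal R_j(U_j)-\mathcal R_i(U_i).$$

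Reflection of a tuple about its average is an isometry. Thus $\mathbf U\mapsto\mathbf U-2\mathbf E(\mathbf U)$ obeys the same Lipschitz bound. Let $\mathbf E^\circ=\mathbf E(\mathbf U^\circ)$. Squaring the bound and expanding gives

$$\langle\mathbf E-\mathbf E^\circ,\mathbf U-\mathbf U^\circ\rangle\ge\|\mathbf E-\mathbf E^\circ\|^2+\frac1{4\chi}\|\mathbf U-\mathbf U^\circ\|^2.\tag{11}$$

Here $E_i^\circ=\nabla F(X^\circ)/\lambda$ for every $i$.

In the gradient variant, (9) is immediate and $E_i=\nabla F(U)/(2L)$ at the common reference $U$. Averaging the strong monotonicity and cocoercivity inequalities for $F$ gives (11) with $\chi=\kappa$.

Set $\gamma=\|\mathbf E^\circ\|$. In both variants, (8) gives $\chi\gamma\le\varepsilon/500$. Substitute

$$\|\mathbf E-\mathbf E^\circ\|^2\ge\tfrac12\|\mathbf E\|^2-\gamma^2,\qquad
\langle\mathbf E^\circ,\mathbf U-\mathbf U^\circ\rangle\ge-\frac{\|\mathbf U-\mathbf U^\circ\|^2}{8\chi}-2\chi\gamma^2$$

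into (11). The constant subtracted is at most $3\chi\gamma^2=24\theta(\chi\gamma)^2\le\theta\beta^2$. This proves (10). $\square$

**Lemma 2 (Lists).** *For every anchor $V_i$, we have $|\mathcal L_i|\le e^q$, and some $X_i\in\mathcal L_i$ satisfies*

$$\|\Lambda_i(X_i)-U_i^\circ\|\le\frac{\|V_i-U_i^\circ\|}{16\sqrt\kappa}.$$

*Proof.* By (9), the part of (7) at level $j<J$ has diameter at most $132\kappa\varepsilon_j$. The set $\mathcal N_J$ has diameter at most $2\varepsilon_J$. Assumption 1 gives $|\mathcal L_i|\le(J+1)(132\kappa)^n\le e^q$.

Let $\delta=\|V_i-U_i^\circ\|$. If $\delta<32\kappa\varepsilon_0$, then $X^\circ$ itself is listed. Otherwise, let $j\le J$ be the largest index with $32\kappa\varepsilon_j\le\delta$, and choose $X_i\in\mathcal N_j$ within $\varepsilon_j$ of $X^\circ$. By (9),

$$\|\Lambda_i(X_i)-U_i^\circ\|\le2\sqrt\kappa\,\varepsilon_j\le\frac\delta{16\sqrt\kappa}.$$

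If $j=J$, this point is listed by definition. If $j<J$, then $\delta<64\kappa\varepsilon_j$. Hence $\|\Lambda_i(X_i)-V_i\|\le66\kappa\varepsilon_j$, and the point is again listed. $\square$

**Lemma 3 (Decoder potential).** *The potential (5) has the following properties.*

*(i) It is convex, has a $1$-Lipschitz gradient, and satisfies $\Phi_i(0)=0$.*

*(ii) If $\xi$ is a centered Gaussian with covariance at most $\sigma^2I$, then*

$$\mathbb E\,\Phi_i(S+\xi)\le\Phi_i(S)+\frac{(q-1)\sigma^2}2.$$

*(iii) If $Q=\Lambda_i(X)-V_i$ with $X\in\mathcal L_i$, then $\langle S,Q\rangle\le\Phi_i(S)+5\|Q\|^2$.*

*Proof.* Part (i) holds because $\Phi_i$ is the Moreau envelope of the convex function $\frac12|\cdot|_i^2$. Let $Z$ attain the minimum in (5).

For (ii), Gaussian hypercontractivity (Nelson, 1973) gives

$$\mathbb E|a+bg|^q\le\big(a^2+(q-1)b^2\big)^{q/2}$$

for real $a,b$, a standard normal $g$, and $q\ge2$. Each $\langle\xi,u_X\rangle$ has variance at most $\sigma^2$. Jensen's inequality, this bound, and Minkowski's inequality in $L^{q/2}$ yield

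$$\mathbb E|Z+\xi|_i^2\le\Big(\frac1{|\mathcal L_i|}\sum_{X\in\mathcal L_i}\big(\langle Z,u_X\rangle^2+(q-1)\sigma^2\big)^{q/2}\Big)^{2/q}\le|Z|_i^2+(q-1)\sigma^2.$$

Use $Z+\xi$ as the candidate in the definition of $\Phi_i(S+\xi)$.

For (iii), we have $|\langle Z,u_X\rangle|\le|\mathcal L_i|^{1/q}|Z|_i\le e|Z|_i$. Therefore

$$\langle S,Q\rangle\le e|Z|_i\|Q\|+\|S-Z\|\|Q\|\le\Phi_i(S)+\frac{e^2+1}2\|Q\|^2.\qquad\square$$

### B.3 Proof of Theorem 1 and Proposition 1

**One-Round Descent.** Fix a round of stage $s$ and condition on the past. Given $\Omega$, the rounding errors

$$\Delta_s\Big(k_j-b_j+\frac12\mathbf 1\Big)-\Omega\mathcal R_j(U_j)$$

are independent and uniform on $(-\Delta_s/2,\Delta_s/2]^m$. Their distribution does not depend on $\Omega$. Thus $y_i=\Omega E_i+\zeta$, where $\zeta$ is centered and independent of $\Omega$, with

$$z^2:=\mathbb E\|\zeta\|^2=\frac{m\Delta_s^2}{12N}\le\frac{\theta\rho_s^2}{12}.\tag{12}$$

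Write $E_i=\|E_i\|v$ with $\|v\|=1$, and set $a=\Omega v$. The restriction of $\Omega$ to $v^\perp$ is independent of $(a,\zeta)$, and $y_i=\|E_i\|a+\zeta$. Consequently,

$$\Omega^\top y_i=\langle a,y_i\rangle v+\xi,$$

where, given $(a,\zeta)$, the vector $\xi$ is centered Gaussian with covariance at most $(\|y_i\|^2/m)I$. Since $a\sim\mathcal N(0,I/m)$,

$$\mathbb E\langle a,y_i\rangle=\|E_i\|,\qquad
\mathbb E\langle a,y_i\rangle^2=\Big(1+\frac2m\Big)\|E_i\|^2+\frac{z^2}m,\qquad
\mathbb E\|y_i\|^2=\|E_i\|^2+z^2.$$

In particular, $\mathbb E\,\Omega^\top y_i=E_i$. Apply Lemma 3(ii) to the term $\xi$, and then Lemma 3(i) to the term along $v$. This gives

$$\mathbb E\,\Phi_i(S_i-\eta\Omega^\top y_i)\le\Phi_i(S_i)-\eta\langle E_i,U_i-V_i\rangle+\frac{\eta^2\omega}2\big(\|E_i\|^2+z^2\big).\tag{13}$$

**One-Stage Descent.** Now condition only on the start of the stage, and let $\delta=\|\mathbf V-\mathbf U^\circ\|$. With the points $X_i$ of Lemma 2, set

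$$Q_i=\Lambda_i(X_i)-V_i,\qquad\mathbf h=\mathbf V+\mathbf Q-\mathbf U^\circ.$$

These tuples are fixed during the stage, and

$$\|\mathbf h\|\le\frac\delta{16\sqrt\kappa},\qquad\|\mathbf Q\|\le\frac{17}{16}\delta.$$

Index the rounds of the stage by $t=1,\dots,\tau$. The final accumulator of client $i$ has expectation $-\eta\sum_t\mathbb E E_i^{(t)}$. Sum (13) over the rounds, bound the final potential from below by Lemma 3(iii), and average over clients. Since $\eta=1/(2\omega)$,

$$\sum_t\mathbb E\langle\mathbf E^{(t)},\mathbf U^{(t)}-\mathbf V-\mathbf Q\rangle\le10\omega\|\mathbf Q\|^2+\frac14\sum_t\big(\mathbb E\|\mathbf E^{(t)}\|^2+z^2\big).$$

For each $t$, add the inequality $\langle\mathbf E^{(t)},\mathbf h\rangle\le\frac14\|\mathbf E^{(t)}\|^2+\|\mathbf h\|^2$, and apply (10) on the left. The squared residuals cancel, leaving

$$\frac1\tau\sum_t\mathbb E\|\mathbf U^{(t)}-\mathbf U^\circ\|^2\le\frac{10\omega\|\mathbf Q\|^2}{\theta\tau}+\frac{\|\mathbf h\|^2}\theta+\frac{z^2}{4\theta}+\beta^2.$$

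The first term is at most $\delta^2/32$, because $\theta\tau\ge384\omega$. The second is at most $\delta^2/32$, because $\chi\le\kappa$. For $s<M$, we have $\beta\le\rho_s/4$. Together with (12), this yields

$$\frac1\tau\sum_t\mathbb E\|\mathbf U^{(t)}-\mathbf U^\circ\|^2\le\frac{\delta^2}{16}+\frac{\rho_s^2}{48}+\frac{\rho_s^2}{16}.\tag{14}$$

**Induction Over Stages.** Initially, $\|\mathbf V-\mathbf U^\circ\|\le\rho_0$ by (9). Suppose $\mathbb E\|\mathbf V-\mathbf U^\circ\|^2\le\rho_s^2$ at the start of stage $s$. The expectation of the right side of (14) is then at most $\rho_s^2/4=\rho_{s+1}^2$. By convexity, the averaged references obey the same bound. After the last stage,

$$\mathbb E\|\mathbf V-\mathbf U^\circ\|^2\le\rho_M^2\le\varepsilon^2/400.$$

By (9) and the choice of $\widehat X$,

$$\|\widehat X-X^\circ\|\le\|\Lambda_I(\widehat X)-U_I^\circ\|\le2\|V_I-U_I^\circ\|.$$

Hence $\mathbb E\|\widehat X-X^\circ\|^2\le\varepsilon^2/100$. By Markov's inequality, the ideal run satisfies $\|\widehat X-X^\star\|\le\varepsilon/2+\varepsilon_0\le\varepsilon$ with probability at least $0.96$.

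**Modular Reduction.** The actual and ideal runs coincide if every vector $y_i$ of the ideal run satisfies $\|y_i\|<\Delta_sp/(2N)$. Inequality (10) and Young's inequality give

$$\|\mathbf E\|^2\le4\|\mathbf U-\mathbf U^\circ\|^2+4\theta\beta^2.$$

By (12) and (14), the average of $\mathbb E\|y_i\|^2$ over the clients and rounds of stage $s$ is therefore at most $2\rho_s^2$. Markov's inequality and a union bound show that the runs differ with probability at most

$$\sum_{s<M}N\tau\cdot2\rho_s^2\cdot\frac{4N^2}{\Delta_s^2p^2}=\frac{8N^3Tm}{\theta p^2}\le\frac8{\theta T}\le\frac1{48}.$$

The total failure probability is below $0.1$. Appendix D verifies the resource bounds. $\square$

## C Proofs of the Lower Bounds

### C.1 Setup

Replacing each loss by $c^2f_i(X/c)$ preserves $\mu$ and $L$. It scales distances by $c$ and loss differences by $c^2$. We may therefore prove each theorem for one convenient value of $D$. Set

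$$k=\Big\lfloor\frac{\kappa-1}{64}\Big\rfloor,\qquad\ell=L-\mu,\qquad a=\frac1{4\mu},\qquad\text{so that}\quad\frac k\ell\le\frac a{16}.$$

Divide the first $kr$ rows into $k$ blocks of $r$ rows. Let $X_{[j]}$ denote $X$ with all entries outside block $j$ set to zero. A matrix supported on one block has rank at most $r$.

Suppose the entries of $C_j$ on block $j$ are independent and uniform in $\{\pm(rd)^{-1/2}\}$, and its other entries vanish. Then $\|C_j\|=1$, and Hoeffding's inequality gives

$$\Pr\big[\langle Y,C_j\rangle>1/4\big]\le e^{-rd/32}\qquad\text{whenever }\|Y_{[j]}\|\le1.\tag{15}$$

Both proofs use unit matrices $C_j$ supported on the respective blocks, their sum $C$, and the losses

$$f_1(X)=g(X)+\frac\mu2\|X\|^2,\qquad f_2(X)=\frac\mu2\|X\|^2-\langle C,X\rangle,$$

$$g(X)=\max_{Y\in\mathcal Y}\Big\{\langle X,Y\rangle-\frac{\|Y\|^2}{2\ell}-\psi(Y)\Big\}.\tag{16}$$

Here $\mathcal Y$ is a nonempty closed convex set and $\psi$ is a finite convex function. The function $g$ is the conjugate of a $(1/\ell)$-strongly convex function. It is therefore convex and $\ell$-smooth, and its gradient is the maximizer in (16). Both losses are $\mu$-strongly convex and $L$-smooth.

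### C.2 Proof of Theorem 2

**Hard Instances.** Draw the $C_j$ independently as in (15), and draw an independent uniform index $j^\star\in\{1,\dots,k\}$. Let $\mathcal Y$ consist of the matrices supported on the $k$ blocks with $\|Y_{[j]}\|\le1$ for all $j$. Define

$$X^\star=aC_{j^\star},\qquad Y^\star=C-\tfrac12C_{j^\star},\qquad Z=X^\star-\frac{Y^\star}\ell,\qquad\psi(Y)=\Big(\langle Y,Z\rangle-\frac{5a}{16}\Big)_+.$$

At $X=X^\star$, the objective in (16) is at most

$$\frac{\langle Y^\star,Y\rangle}\ell-\frac{\|Y\|^2}{2\ell}+\frac{5a}{16}.$$

This upper bound is maximized at $Y^\star\in\mathcal Y$. It is attained there, since

$$\langle Y^\star,Z\rangle=\frac a2-\frac{\|Y^\star\|^2}\ell\ge\frac{7a}{16}.$$

Thus $\nabla g(X^\star)=Y^\star$, and

$$2\nabla F(X^\star)=Y^\star+2\mu X^\star-C=0.$$

The minimizer of $F$ is therefore $X^\star$, which lies in $\mathcal A_r$ for $D=a$.

**Uninformative Calls.** Let $g_0$ be the function (16) with $\psi=0$. It does not depend on $C$ or $j^\star$. Say that a point $X$ *exposes* block $j$ if $\langle\nabla g_0(X),C_j\rangle>1/4$.

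If $X$ does not expose $j^\star$, then $Y=\nabla g_0(X)\in\mathcal Y$ satisfies

$$\langle Y,Z\rangle\le\frac a4+\frac k\ell\le\frac{5a}{16}.$$

Hence $\psi(Y)=0$. Since $\psi\ge0$, the same $Y$ maximizes (16). The functions $g$ and $g_0$ then have the same value and gradient at $X$.

Define the *null run* by replacing $g$ with $g_0$, while enforcing the same call and bit budgets. This run is independent of $j^\star$. By induction over the oracle calls, it coincides with the actual run unless one of the calls of client 1 in the null run exposes $j^\star$.

**Counting Transcripts.** Suppose that the uplink cost or the downlink cost is at most $b=krd/200$, and fix all randomness of the protocol. In the null run, the calls of client 1 are determined by the bits it receives. They are also determined by the bits that client 2 sends, because no other party has an input. In either case, at most $2^b$ sets of calls can occur as $C$ varies.

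For each fixed set, the blocks are exposed independently. By (15), each is exposed with probability at most $e^{rd/64}e^{-rd/32}=e^{-rd/64}$. The probability that any of the possible sets exposes at least $k/2$ blocks is thus at most

$$2^{b+k}e^{-krd/128}<0.01,$$

where we used $rd\ge2000$ and $k\ge31$. It follows that the null run exposes $j^\star$ with probability at most $0.51$.

The matrices $aC_j$ are at mutual distance $a\sqrt2$. The output of the null run is within $a/2$ of at most one of them, so it is within $a/2$ of $X^\star$ with probability at most $1/k$. The actual run therefore succeeds with probability at most $0.51+1/k<0.9$, a contradiction. Both costs exceed $krd/200=\Omega(\kappa rd)$. $\square$

### C.3 Proof of Theorem 3

**Lopsided Set Disjointness.** One party holds one element from each of $k$ disjoint blocks of size $B$. The other holds an arbitrary subset of their union. They must decide whether the two sets intersect.

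We use the following result of Pătraşcu (2011, Theorems 4 and 13, whose hard instances have this form). There is an absolute constant $c>0$ such that, for sufficiently large $B$, every bounded-error protocol has the first party send at least $ck\log B$ bits or the second send at least $k\sqrt B$ bits. The bound is distributional, so it allows shared randomness. In particular, the total communication is $\Omega(k\log B)$.

**Hard Instances.** Set $B=\lfloor e^{rd/64}\rfloor$. By (15) and a union bound, each block supports $B$ unit matrices with pairwise inner products at most $1/4$. Call them codewords. Client 2 holds one codeword $C_j$ per block, and client 1 holds an arbitrary set $\mathcal S$ of codewords. In (16), take $\psi=0$ and

$$\mathcal Y=\{Y:\langle Y,S\rangle\le1/2\text{ for all }S\in\mathcal S\}.$$

Write $G=f_1+f_2$ and $\nu(X)=\sum_j\|X_{[j]}\|$. Since $g\ge0$ and $G(0)=0$, every minimizer of $G$ among matrices of rank at most $r$ has norm at most $D=\sqrt k/\mu$. For this $D$, a successful output satisfies

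$$G(\widehat X)\le\min_{\operatorname{rank}X\le r}G(X)+\frac k{2\mu\kappa}\le\min_{\operatorname{rank}X\le r}G(X)+\frac a{32}.\tag{17}$$

**Disjoint Sets.** For any $X$, the matrix

$$Y=C+\frac14\sum_{j:\,X_{[j]}\ne0}\frac{X_{[j]}}{\|X_{[j]}\|}$$

belongs to $\mathcal Y$ and satisfies $\|Y\|^2\le2k$. Substituting it in (16) gives $G(X)\ge\nu(X)/4-k/\ell$. By (17) and $G(0)=0$,

$$\nu(\widehat X)\le\frac a8+\frac a4=\frac{24a}{64}.$$

**Intersecting Sets.** If $C_j\in\mathcal S$, then $g(aC_j)\le a/2$, so $G(aC_j)\le-a/4$. The matrix $C/2$ belongs to $\mathcal Y$, which gives $G(X)\ge-\nu(X)/2-k/(8\ell)$ for every $X$. By (17),

$$\nu(\widehat X)\ge\frac a2-\frac a{16}-\frac a{64}=\frac{27a}{64}.$$

The server can thus decide disjointness from $\nu(\widehat X)$. Treat client 2 as one party, and the server together with client 1 as the other. The link of client 2 must carry $\Omega(k\log B)=\Omega(\kappa rd)$ bits. $\square$

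## D Complexity Analysis

### D.1 Rounds, Bits, and Oracle Calls

The parameters of Appendix A satisfy $M,J=O(H)$. Hence

$$q=O(n\log(2\kappa)+\log H),\qquad T=O\big(\chi(1+q/m)H\big).$$

Each message has $m\lceil\log_2p\rceil=O(m\log(N\kappa qmH))$ bits.

Assumption 1 gives $|\mathcal N|\le(2D/\varepsilon_0)^n=(2000\kappa D/\varepsilon)^n$. The final index therefore has $O(nH)$ bits and takes $O(1+nH/m)$ further rounds, which is within the stated bound. FedLift-LoRA calls the oracle once at each point of $\mathcal N$. The gradient variant calls it once in each of the $T$ rounds.

### D.2 Dimension of the LoRA Class

For $0<\delta\le1$, the unit-norm $d\times d$ matrices of rank at most $2r$ have a $\delta$-net of size at most $(9/\delta)^{2r(2d+1)}$ (Candès and Plan, 2011, Lemma 3.1).

Take a $t$-separated subset of $\mathcal A_r$ of diameter at most $Kt$, with $K\ge2$, and subtract one of its points from all of them. The resulting matrices have rank at most $2r$ and norm at most $Kt$. Round their norms down to multiples of $t/5$, and their directions to the net with $\delta=1/(5K)$. Each matrix moves by at most $2t/5$, so distinct matrices have distinct images. The size of the subset is at most

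$$6K\,(45K)^{2r(2d+1)}\le K^{4+14r(2d+1)}\le K^{46rd}.$$

Thus $\mathcal A_r$ satisfies Assumption 1 with $n=46rd$.
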